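# Online Inference for Almost Every Tame Nonsmooth Nonconvex Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study statistical inference for the projected stochastic subgradient method on Lipschitz objectives definable in an o-minimal structure, a class that includes the training losses of deep ReLU networks. Existing central limit theorems and covariance estimators along active manifolds assume that the dynamics aim toward the manifold and reach a prescribed solution. We prove that, for almost every linear perturbation of the objective, neither assumption is needed. From any initial point, the iterates converge almost surely to one of finitely many points and remain within $O(\eta_n\log n)$ of a smooth manifold through it, where $\eta_n$ is the stepsize. Conditionally on the limit, the averaged iterates are asymptotically normal and the online batch-means estimator is consistent, at rate $n^{-1/8+\varepsilon}$ for finite data sets. We require no convexity, Clarke regularity, constraint qualification, or nondegeneracy of the noise. If the noise has an independent component with full support, the limit is almost surely a local minimizer with quadratic growth.

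## 1 Introduction

Polyak and Juditsky [1] proved that averaging stochastic gradient iterates on a smooth, strongly convex problem yields an asymptotically normal estimator. Davis, Drusvyatskiy and Jiang [2] carried this theorem over to nonsmooth problems whose solution lies on an active manifold $\mathcal M$. Jiang, Roy, Balasubramanian, Davis, Drusvyatskiy and Na [3] then showed that the batch-means estimator of [4] recovers the limiting covariance, so that confidence intervals can be computed from the iterates alone.

These nonsmooth results rest on three hypotheses:

- **Proximal aiming.** A subgradient $g$ at a point $x$ near $\mathcal M$ satisfies $\langle g,x-P_{\mathcal M}(x)\rangle\gtrsim\operatorname{dist}(x,\mathcal M)$.
- **Continuous noise.** The noise is continuous in mean square at the solution.
- **A prescribed limit.** The iterates reach a solution fixed in advance. In [3], a global condition of strong monotonicity type ensures this.

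A ReLU network trained by minibatch backpropagation can violate all three. We ask whether the confidence intervals are valid nonetheless.

Consider the problem
$$\min_{x\in\mathcal X}\ f_v(x):=f(x)-\langle v,x\rangle,\qquad f(x)=\mathbb E\,f(x,z),\tag{1.1}$$
where $f$ and $\mathcal X$ are tame, for instance semialgebraic. Given stochastic subgradients $g(x,z)$, the method iterates
$$x_{k+1}\in P_{\mathcal X}\big(x_k-\eta_{k+1}(g(x_k,z_{k+1})-v)\big).\tag{1.2}$$
Let $\bar x_n=n^{-1}\sum_{k=1}^nx_k$. For $\beta>1$, let $t_i$ be the largest integer of the form $\lfloor m^\beta\rfloor$, $m\in\mathbb N$, not exceeding $i$, and let $l_i=i-t_i+1$. The batch-means estimator is
$$\hat\Sigma_n=\frac{\sum_{i=1}^nX_iX_i^\top}{\sum_{i=1}^nl_i},\qquad X_i=\sum_{k=t_i}^ix_k-l_i\bar x_n.\tag{1.3}$$

For tame objectives, cluster points of the stochastic subgradient method are critical [5, 6], and finite-time guarantees for the deterministic method appear in [7]. If $f$ is also weakly convex or Clarke regular and the noise is nondegenerate, then for almost every $v$ the method converges only to local minimizers [8, 9]. ReLU networks need not be Clarke regular, and without regularity the method can be attracted to points that are not minimizers [10]. Appendix A gives a simple instance in which this happens, and aiming fails, for an open set of $v$. A general theory therefore cannot be obtained by verifying the hypotheses of [2, 3].

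**Main Contribution.** We prove that for almost every $v$ and every initial point, the iterates converge almost surely to a random limit $x_\infty$, and that conditionally on this limit
$$\sqrt n(\bar x_n-x_\infty)\xrightarrow{D}\mathsf N(0,\Sigma(x_\infty)),\qquad \hat\Sigma_n\xrightarrow{P}\Sigma(x_\infty).$$
We also prove that adding arbitrarily small Gaussian noise to the subgradients makes $x_\infty$ a local minimizer. For unconstrained problems, this last statement was announced in a preprint of Schechtman [11], which to our knowledge was later withdrawn. Our proof does not rely on it.

There are three obstacles.

1. Distance to the manifold is no longer a Lyapunov function. We work with the signed excess $f_v(x)-f_v(P_{\mathcal M}(x))$, following the path forward in time when the excess is negative and backward when it is positive.
2. Subgradients bounded away from zero off $\mathcal M$ do not by themselves give descent, since a discrete path can average subgradients from opposite sides of a thin cusp. We magnify the graph of $f$ along $\mathcal M$ and show that such cancellation occurs only for a null set of $v$.
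3. Sampling noise may be discontinuous and degenerate at the limit. We show that its tangential part is generically continuous, and we prove the limit theorem without excluding saddle points.

The shadow sequence comes from [2, 3, 9], and dimension counting as a route to generic properties from [12]. Lemma E.1 is closely related to the stratification of limits of gradients in [13]. Conditioning on the limit is classical for smooth problems [14].

**Paper organization.** Section 2 collects preliminaries. Section 3 states the assumptions and main results, and Section 4 treats convergence to local minimizers. Section 5 gives examples of algorithms, and Section 6 concludes. A concrete example and the proofs are in the appendix.

## 2 Notations and preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $B_\delta(x)$ for a closed ball, and $P_Q$ for the nearest-point projection onto $Q$. The symbols $\tilde O$ and $\tilde O_P$ hide powers of logarithms. Constants in almost sure bounds may depend on the sample path.

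**Smooth manifold.** For an embedded manifold $\mathcal M$, we denote the tangent space by $T_{\mathcal M}(x)$ and the gradient of $f|_{\mathcal M}$ by $\nabla_{\mathcal M}f$. If $\mathcal M$ is $C^3$, then $P_{\mathcal M}$ is $C^2$ near each $y\in\mathcal M$, and $\nabla P_{\mathcal M}(y)=P_{T_{\mathcal M}(y)}$.

**Tame geometry.** "Definable" refers to a fixed o-minimal structure on the real field. We use the monotonicity theorem, smooth cell decomposition and dimension theory [15]. A *stratification* is a finite partition into definable manifolds such that a stratum meeting the closure of another is contained in that closure. We also need three published results. In the first two, the stratification can be made compatible with any finite family of definable sets.

- **(T1) Verdier stratification** [16]. Every definable set has a $C^3$ stratification with the following property. For strata $Y\subset\operatorname{cl}X$ and $\bar p\in Y$, there is $C$ such that $\operatorname{dist}(w,T_X(p))\le C\|w\|\|p-p'\|$ for all $p\in X$ and $p'\in Y$ near $\bar p$ and all $w\in T_Y(p')$.
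- **(T2) Thom stratification** [16, 17]. Let $\varphi$ be a continuous definable real function. Its domain has a $C^1$ stratification, with $\varphi$ of class $C^1$ and constant rank on each stratum, with the following property. If points $p_j$ of a stratum $X$ converge to a point $p$ of a stratum $Y$, then each vector in $\ker d(\varphi|_Y)(p)$ is a limit of vectors in $\ker d(\varphi|_X)(p_j)$.
- **(T3) Fiberwise continuity** [15, Chapter 6, §2]. Let $\varphi:Y\times Z\to\mathbb R$ be definable and locally bounded, with each $\varphi(y,\cdot)$ continuous. Then $Y$ has a finite partition into definable sets $Y_i$ such that $\varphi$ is continuous on each $Y_i\times Z$.

**Nonsmooth analysis.** We call $g:\mathcal X\to\mathbb R^d$ a *stratified gradient* of a definable function $f$ if $\mathcal X$ has a finite partition into definable $C^1$ manifolds $X$ on which $f$ is $C^1$ and
$$P_{T_X(x)}\,g(x)=\nabla_Xf(x)\qquad\text{for all }x\in X.\tag{2.1}$$
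The property survives refinement of the partition and finite linear combinations. Every selection of the Clarke subdifferential of a locally Lipschitz definable function is a stratified gradient [18]. So is the output of backpropagation through a composition of such functions [6].

## 3 Assumptions and main results

**Assumption 3.1 (Tame structure).** The set $\mathcal X\subset\mathbb R^d$ is nonempty, compact and definable. For every $z$, the function $f(\cdot,z)$ is definable and has stratified gradient $g(\cdot,z)$. The function $f$ is definable and has stratified gradient $A(x):=\mathbb E\,g(x,z)$.

**Assumption 3.2 (Sampling and stepsizes).**

1. The $z_k$ are i.i.d. in a standard Borel space. The maps $f(\cdot,\cdot)$ and $g$, and the selection of $P_{\mathcal X}$, are Borel.
2. On $\mathcal X$, the function $f(\cdot,z)$ is $L(z)$-Lipschitz and $\|g(x,z)\|\le L(z)$, where $\mathbb E\,e^{cL(z)^2}<\infty$ for some $c>0$.
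3. The stepsize is $\eta_k=\eta(k+k_0)^{-\alpha}$, with $\eta>0$, $k_0\ge0$ and $\alpha\in(\frac12,1)$.

We speak of *finite data* when $z=(i,\zeta)$ with $i$ in a finite set and
$$f(x,z)=f_i(x)+\langle\zeta,x\rangle,\qquad g(x,z)=g_i(x)+\zeta .$$
Here $\zeta$ is optional mean-zero noise. For finite data, the last sentence of Assumption 3.1 follows from the preceding ones.

Appendix B constructs a finite partition of $\mathcal X$, independent of $v$, into $C^3$ strata on which $f$ is $C^3$. A point $x^\star$ of a stratum $\mathcal M$ is *critical* if $\nabla_{\mathcal M}f_v(x^\star)=0$. Let the columns of $U$ be an orthonormal basis of $T_{\mathcal M}(x^\star)$, and let $H$ be the Hessian of $f_v|_{\mathcal M}$ at $x^\star$ in that basis. When $H$ is invertible, set
$$\Sigma(x^\star)=UH^{-1}SH^{-1}U^\top,\qquad S=\operatorname{Cov}\big(U^\top g(x^\star,z)\big),\tag{3.1}$$
with $\Sigma(x^\star)=0$ if $\dim\mathcal M=0$. This is the covariance that [2] shows to be locally minimax optimal in its setting.

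**Theorem 3.1.** Under Assumptions 3.1 and 3.2, there is a Lebesgue null set $\mathcal V\subset\mathbb R^d$, independent of the initial point and the stepsizes, such that the following hold for every $v\notin\mathcal V$ and $x_0\in\mathcal X$.

1. There are finitely many critical points, and $H$ is invertible at each. Almost surely, $x_n$ converges to a critical point $x_\infty$.
2. Let $\mathcal M$ be the stratum of $x_\infty$. Then $\operatorname{dist}(x_n,\mathcal M)=O_P(\eta_n)$, and almost surely
$$\operatorname{dist}(x_n,\mathcal M)=O(\eta_n\log n),\qquad \|x_n-x_\infty\|=O\big(\sqrt{\eta_n\log n}\big).$$
3. Conditionally on any event of positive probability contained in $\{x_\infty=x^\star\}$,
$$\sqrt n(\bar x_n-x^\star)\xrightarrow{D}\mathsf N(0,\Sigma(x^\star)).$$

**Theorem 3.2.** In the setting of Theorem 3.1, let $\beta>1/(1-\alpha)$. Then $\hat\Sigma_n\to\Sigma(x_\infty)$ in probability. For finite data,
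$$\|\hat\Sigma_n-\Sigma(x_\infty)\|=\tilde O_P\Big(n^{-\frac1{2\beta}}+n^{\frac{\alpha-1}2+\frac1{2\beta}}\Big).$$

With $\beta=2/(1-\alpha)$ and $\alpha$ close to $\frac12$, the rate is $n^{-1/8+\varepsilon}$. This is the exponent of [3], obtained here in probability and in fixed dimension.

The covariance is singular whenever $\dim\mathcal M<d$, and its rank may depend on the run. Joint confidence regions must account for this.

**Corollary 3.1.** In the setting of Theorem 3.2, fix a level $p\in(0,1)$ and condition on an event $\{x_\infty=x^\star\}$ of positive probability. Write $\chi^2_{r,p}$ for the $p$-quantile of $\chi^2_r$.

1. If $a^\top\Sigma(x^\star)a>0$, the interval $a^\top\bar x_n\pm(\chi^2_{1,p}\,a^\top\hat\Sigma_na/n)^{1/2}$ covers $a^\top x^\star$ with probability tending to $p$.
2. For finite data, let $\lambda_n=1/\log n$, and let $\hat r$ count the eigenvalues of $\hat\Sigma_n$ above $\lambda_n$. Then $\hat r\to\operatorname{rank}\Sigma(x^\star)$ in probability. The region
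$$\big\{x:\ n(\bar x_n-x)^\top(\hat\Sigma_n+\lambda_nI)^{-1}(\bar x_n-x)\le\chi^2_{\max(\hat r,1),p}\big\}$$
covers $x^\star$ with probability tending to $p$, or to one if $\Sigma(x^\star)=0$.

**Remark 1.** Some $v$ must be excluded. For $f(x)=x^4$ with $v=0$, small $x_0\neq0$ and no noise, the iterates decay like $n^{-(1-\alpha)/2}$, so $\sqrt n\,\bar x_n$ diverges.

**Remark 2.** Compactness serves only to bound the iterates. Suppose $\mathcal X$ is closed, for example $\mathcal X=\mathbb R^d$, and Assumption 3.2 holds on bounded subsets. A path that stays in $B_{R-1}(0)$ is also a path of the method on $\mathcal X\cap B_R(0)$. Applying the results for every $R\in\mathbb N$ gives the same conclusions on the event that the iterates are bounded, with countably many possible limits.

**Proof ideas.** Suppose an iterate is at distance $D\gg\eta_n$ from $\mathcal M$, and magnify space and time by $1/D$. The path then resembles a subgradient curve on the tangent cone to the graph of $f$. For almost every $v$, such a curve cannot rest at a point off the tangent space of $\mathcal M$. Hence the excess $e(x)=f_v(x)-f_v(P_{\mathcal M}(x))$ falls by a multiple of $D$ in time $D$.

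Since $|e|\lesssim D$, a negative excess feeds on itself and drives the path away from the limit. A positive excess does the same in reversed time. A convergent path can do neither, so it stays close to $\mathcal M$. Its shadow on $\mathcal M$ then follows a smooth recursion with a small error.

## 4 Convergence to local minimizers

Theorem 3.1 describes the fluctuations around whichever point the method selects. Under the following condition, that point is a local minimizer.

**Assumption 4.1 (Full support).** We have $z=(z',\zeta)$ and $g(x,z)=g'(x,z')+\zeta$, where $\zeta$ is independent of $z'$ and its support is $\mathbb R^d$.

**Theorem 4.1.** Suppose Assumptions 3.1, 3.2 and 4.1 hold, and let $v\notin\mathcal V$. Almost surely, there is $c>0$ such that
$$f_v(x)\ge f_v(x_\infty)+c\operatorname{dist}(x,\mathcal M)+c\|x-x_\infty\|^2\qquad\text{for all }x\in\mathcal X\text{ near }x_\infty,$$
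where $\mathcal M$ is the stratum of $x_\infty$.

Gaussian noise of any positive variance suffices. Appendix A shows that noise uniform on a ball does not. Under Assumption 4.1 we have $S\succ0$, so for finite data $\hat r$ consistently estimates $\dim\mathcal M$.

## 5 Examples of stochastic approximation algorithms

### 5.1 Minibatch backpropagation

Take a finite training set and a network of any depth, with locally Lipschitz definable layers and loss. ReLU, max-pooling, softmax and cross-entropy are all allowed. Train on a ball $\mathcal X$ with i.i.d. minibatches and weight decay $\frac\lambda2\|x-x_0\|^2$ toward an initialization $x_0$ that has a density.

Absorbing $\frac\lambda2\|x\|^2$ into the loss gives (1.1) with finite data and $v=\lambda x_0$. For every $\lambda>0$, we have $v\notin\mathcal V$ almost surely. All results of Section 3 therefore hold with no further hypothesis on the network or the data. Here the intervals quantify the randomness of the algorithm around a critical point of the training objective.

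### 5.2 Streaming data

Suppose $f(x,z)$, $g(x,z)$ and the density of $z$ are semialgebraic. Suppose also that each $g(\cdot,z)$ is a stratified gradient of $f(\cdot,z)$ and that Assumption 3.2 holds. Then $f$ and $A$ are definable in a larger o-minimal structure [19], a fact also used in [20].

Partition $\mathcal X$ into definable manifolds $X$ on which $f$ and $A$ are $C^1$. For each $z$, identity (2.1) holds at almost every point of $X$. Fubini's theorem and dominated convergence give (2.1) for $(f,A)$ almost everywhere on $X$, and continuity gives it everywhere. Thus Assumption 3.1 holds, and the intervals concern a critical point of the tilted population risk.

## 6 Conclusion and future work

For almost every linear perturbation of a tame Lipschitz problem, averaging and batch means give valid inference about the point that the method reaches. The user needs to know neither the manifold nor the local geometry. Noise with full support makes that point a local minimizer.

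Our guarantees are asymptotic and are not uniform in $v$. It remains open to bound the time at which they take effect, and to treat unperturbed networks with nonisolated critical points. Another question is whether the faster covariance estimators developed for smooth problems [21] keep their rates here.

## References

1. B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.
2. D. Davis, D. Drusvyatskiy and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. *Ann. Statist.*, 2024.
3. L. Jiang, A. Roy, K. Balasubramanian, D. Davis, D. Drusvyatskiy and S. Na. Online covariance estimation in nonsmooth stochastic approximation. arXiv:2502.05305.
4. W. Zhu, X. Chen and W. B. Wu. Online covariance matrix estimation in stochastic gradient descent. *J. Amer. Statist. Assoc.*, 2023.
5. D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.
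6. J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*, 2021.
7. E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.
8. P. Bianchi, W. Hachem and S. Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. *Math. Oper. Res.*, 2024.
9. D. Davis, D. Drusvyatskiy and L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. *Found. Comput. Math.*, 2025.
10. J. Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298.
11. S. Schechtman. Stochastic subgradient descent on a generic definable function converges to a minimizer. arXiv preprint, 2021.
12. D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 2016.
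13. S. Schechtman. The gradient's limit of a definable family of functions admits a variational stratification. arXiv preprint, 2024.
14. M. Pelletier. Asymptotic almost sure efficiency of averaged stochastic algorithms. *SIAM J. Control Optim.*, 2000.
15. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
16. T. L. Loi. Verdier and strict Thom stratifications in o-minimal structures. *Illinois J. Math.*, 1998.
17. T. L. Loi. Thom stratifications for functions definable in o-minimal structures on $(\mathbb R,+,\cdot)$. *C. R. Acad. Sci. Paris*, 1997.
18. J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 2007.
19. R. Cluckers and D. J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.*, 2011.
20. J. Bolte, T. Le and E. Pauwels. Subgradient sampling for nonsmooth nonconvex minimization. *SIAM J. Optim.*, 2023.
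21. Z. Wei, W. Zhu, J. Lyu and W. B. Wu. Refining covariance matrix estimation in stochastic gradient descent through bias reduction. arXiv:2604.21203.
22. A. Rényi. On mixing sequences of sets. *Acta Math. Acad. Sci. Hungar.*, 1958.
23. O. Brandière and M. Duflo. Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. H. Poincaré Probab. Statist.*, 1996.

## Appendix A. A concrete example

On $\mathcal X=[-10,10]^3$, let
$$f(a,b,s)=-a+|b|+4\min\{a_+,10|b|\}+s^2/2 .$$
With $\operatorname{sgn}0=1$, select the Clarke subgradient
$$\begin{cases}(-1,\operatorname{sgn}b,s)&\text{if }a\le0,\\ (3,\operatorname{sgn}b,s)&\text{if }0<a\le10|b|,\\ (-1,41\operatorname{sgn}b,s)&\text{if }a>10|b|.\end{cases}$$
Add noise $\zeta$ uniform on $B_{0.05}(0)$. Take $\|v\|\le0.05$ and $\eta_k=(k+50)^{-\alpha}$. We claim that the rescaled pair $(a_k,b_k)/\eta_{k+1}$ never leaves the set
$$\{(a,b):\ -4\le a\le3,\ \ |b|\le45,\ \text{ and either }a\le1.5\text{ or }|b|\ge1\}.$$

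In the first two cases, one step gives $a\in[-3.1,1.1]$ and $|b|\le44.1$. In the third case $|b|<0.3$, so $a\le1.5$, and one step gives $a\in[0.9,2.6]$ and $|b|\in[40.6,41.1]$. Multiplication by $\eta_{k+1}/\eta_{k+2}\in[1,1.02]$ keeps each outcome in the set, which proves the claim.

Thus $x_n\to(0,0,v_3)$ from an open set of initial points. Along the ray $(a,0,v_3)$, $a>0$, the function $f_v$ decreases with slope $1+v_1$. The limit is not a local minimizer, and proximal aiming toward the $s$-axis fails. The averaged iterates are still asymptotically normal, with covariance $\operatorname{diag}(0,0,\operatorname{Var}\zeta_3)$.

## Appendix B. Proof of Theorem 3.1

We first set up notation. The lemmas in Appendix E use only this setup.

**Strata.** Write $\hat x=(x,f(x))$ and $\Gamma=\{\hat x:x\in\mathcal X\}$. Refine the partition in (2.1) for $(f,A)$ until its pieces, and the restrictions of $f$ to them, are $C^3$. Apply (T1) to $\Gamma$, compatibly with the graphs over these pieces. The resulting strata project to $C^3$ manifolds on which $f$ is $C^3$. These are the strata of Section 3.

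Let $N(x)\subset\mathbb R^{d+1}$ be the normal space at $\hat x$ to its stratum in $\Gamma$. A point $x$ is critical exactly when $(v,-1)\in N(x)$. By (2.1) and first-order optimality of the projection,
$$(A(x),-1)\in N(x),\qquad (w,0)\in N(x)\ \text{ whenever }x\in P_{\mathcal X}(x+w).\tag{B.1}$$
Since $f$ is Lipschitz, (T1) gives the following near each point of a stratum $\mathcal M$. For $x\in\mathcal X$, $y\in\mathcal M$ and $(w,-s)\in N(x)$,
$$\|P_{T_{\mathcal M}(y)}w-s\nabla_{\mathcal M}f(y)\|\le C(\|w\|+|s|)\|x-y\|.\tag{B.2}$$

**Magnification.** For $y\in\mathcal M$ and $h>0$, define
$$\Lambda_{y,h}=\big\{\big((\hat x-\hat y)/h,\ \xi\big):\ x\in\mathcal X,\ \xi\in N(x)\big\}.$$
Let $\Lambda_y$ be the set of cluster points of $\Lambda_{y,h}$ as $h\downarrow0$. Its projection $\Gamma_y$ onto the first factor is the tangent cone to $\Gamma$ at $\hat y$. For $q\in\Gamma_y$, put
$$V_y(q)=\operatorname{span}\{\xi:(q,\xi)\in\Lambda_y\}.$$
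Let $\hat T_y$ be the tangent space at $\hat y$ to the graph of $f|_{\mathcal M}$.

By Lemma E.2, for $v$ outside a null set $\mathcal V$ there are finitely many critical points, and each critical point $x^\star\in\mathcal M$ satisfies the following.

- **(G1)** $H$ is invertible.
- **(G2)** $\operatorname{dist}(\cdot,\Lambda_{y,h})\to\operatorname{dist}(\cdot,\Lambda_{x^\star})$ pointwise as $\mathcal M\ni y\to x^\star$ and $h\downarrow0$.
- **(G3)** $(v,-1)\notin V_{x^\star}(q)$ for every $q\in\Gamma_{x^\star}\setminus\hat T_{x^\star}$.
- **(G4)** $\omega(x):=\mathbb E\|U^\top(g(x,z)-g(x^\star,z))\|^2\to0$ as $x\to x^\star$. For finite data, $\omega(x)=O(\|x-x^\star\|^2)$.

Fix such a $v$, and let $L_0\ge1$ be a Lipschitz constant of $f_v$. Near a given critical point, define
$$D_k=\operatorname{dist}(x_k,\mathcal M),\qquad e_k=f_v(x_k)-f_v(P_{\mathcal M}(x_k)),$$
so that $|e_k|\le L_0D_k$.

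**Noise.** Let $\mathcal F_k=\sigma(z_1,\dots,z_k)$, $\nu_{k+1}=g(x_k,z_{k+1})-A(x_k)$ and $\ell_k=L(z_k)+\|v\|$. By (B.1), the iteration reads
$$x_{k+1}=x_k-\eta_{k+1}\big(A(x_k)-v+\nu_{k+1}+w_{k+1}\big),\qquad (w_{k+1},0)\in N(x_{k+1}).\tag{B.3}$$
Since $x_k\in\mathcal X$, we have $\|w_{k+1}\|\le\ell_{k+1}$ and $\|x_{k+1}-x_k\|\le2\eta_{k+1}\ell_{k+1}$. Define
$$\tau_n=\sum_{k\le n}\eta_k,\qquad W_n=\sum_{k\le n}\eta_k\,(\nu_k,\ \ell_k^2-\mathbb E\ell_k^2),\qquad I_n=\{i:|\tau_i-\tau_n|\le2\}.$$
The last coordinate of the martingale $W_n$ controls the length of the path, because
$$\sum_{k<i\le l}\eta_i(1+\ell_i^2)\le C(\tau_l-\tau_k)+\|W_l-W_k\|.\tag{B.4}$$
For a parameter $\epsilon>0$, the forward and backward noise levels are
$$\theta_n^\pm=\eta_n+\max\big\{\|W_i-W_n\|-\epsilon|\tau_i-\tau_n|:\ i\in I_n,\ \pm(i-n)\ge0\big\}.$$

### Step 1: Convergence

We use the standard level-crossing argument, as in [5]. Fix a path on which the almost sure bounds of Lemma E.3 hold. For $T\in(0,1]$, let $k(T)$ be the first index with $\tau_{k(T)}\ge\tau_k+T$. By (B.4), $f_v$ varies by at most $CT+o(1)$ between $k$ and $k(T)$.

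Let $\mathcal K\subset\mathcal X$ be compact and free of critical points. Then there is $c>0$ such that
$$f_v(x_{k(T)})\le f_v(x_k)-c\qquad\text{for all large $k$ with }x_k\in\mathcal K.\tag{B.5}$$
Otherwise, apply Lemma E.4 with $h_j=1$, a fixed $y_j=y$, and $\Lambda=\Lambda_{y,1}$, which is closed by (B.2). It produces a critical point in $\mathcal K$.

Suppose $\liminf f_v(x_k)<\limsup f_v(x_k)$. Choose an interval $[a-b,a+b]$ strictly between these limits that contains no critical value, and choose $T$ with $CT<b/2$. For large $k$, the inequality $f_v(x_k)\le a$ implies $f_v(x_{k(T)})\le a$. Indeed, use the variation bound if $f_v(x_k)\le a-b$, and (B.5) otherwise. Iterating gives $\limsup f_v(x_k)\le a+b$, a contradiction.

So $f_v(x_k)$ converges, and (B.5) shows that every cluster point is critical. There are finitely many critical points and the steps tend to zero, so $x_k$ converges. This proves part 1.

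From now on, fix a critical point $x^\star\in\mathcal M$ and put $\Omega^\star=\{x_\infty=x^\star\}$.

### Step 2: Distance to the manifold

**Lemma B.1.** There are deterministic $\epsilon,\delta,K>0$ such that the following holds for all large $n$ and either sign. If $\pm e_n\le0$, and $x_i\in B_\delta(x^\star)$ for all $i\in I_n$ with $\pm(i-n)\ge0$, then $D_n\le K\theta_n^\pm$.

*Proof.* Take $c$ from Lemma E.5, and set
$$\kappa=c/L_0,\qquad K=8/(c\kappa),\qquad \epsilon=c\kappa/16,\qquad \delta=\kappa/4 .$$
Consider the sign $+$, and suppose $D_n>K\theta_n^+$. Put $n_0=n$, and let $n_{j+1}$ be the first index with $\tau_{n_{j+1}}-\tau_{n_j}\ge D_{n_j}$. We prove by induction that $n_j\in I_n$ and
$$D_{n_j}\ge\kappa\max\{D_n,\ |\tau_{n_j}-\tau_n|/2\}.\tag{B.6}$$
This is clear for $j=0$. Assume it up to $j$.

The stepsizes on $I_n$ are at most $2\eta_n\le2\theta_n^+\le2D_{n_j}/(\kappa K)\le D_{n_j}$. Hence the window from $n_j$ to $n_{j+1}$ has duration between $D_{n_j}$ and $2D_{n_j}$. It lies within time $4D_{n_j}/\kappa\le1$ of $\tau_n$, and therefore inside $I_n$. On this window, the largest stepsize plus the oscillation of $W$ is at most
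$$2\theta_n^++2\Big(\theta_n^++\frac{4\epsilon D_{n_j}}\kappa\Big)\le\Big(\frac4{\kappa K}+\frac{8\epsilon}\kappa\Big)D_{n_j}=cD_{n_j}.$$
Lemma E.5 gives $e_{n_{j+1}}\le e_{n_j}-cD_{n_j}$. Summing over the windows and using $e_n\le0$,
$$L_0D_{n_{j+1}}\ge|e_{n_{j+1}}|\ge c\sum_{i\le j}D_{n_i}\ge c\max\{D_n,\ |\tau_{n_{j+1}}-\tau_n|/2\}.$$
This is (B.6) for $j+1$. We obtain infinitely many distinct indices in the finite set $I_n$, a contradiction.

For the sign $-$, take the windows backward in time and apply Lemma E.5 at their right endpoints. Then $e_{n_{j+1}}\ge e_{n_j}+cD_{n_j}$ and $e_n\ge0$, and the same estimates apply. ∎

On $\Omega^\star$, we thus have $D_n\le K\max\{\theta_n^+,\theta_n^-\}$ for all large $n$. Lemma E.3 and the Borel–Cantelli lemma give
$$D_n=O(\eta_n\log n)\ \text{ a.s. on }\Omega^\star,\qquad \limsup_n\mathbb P(\Omega^\star,\ D_n>s\eta_n)\le Ce^{-cs}.\tag{B.7}$$

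### Step 3: The shadow sequence

Let $y_k=P_{\mathcal M}(x_k)$ if $x_k\in B_\delta(x^\star)$, and $y_k=x^\star$ otherwise. Put
$$P_k=P_{T_{\mathcal M}(y_k)},\qquad \Delta_k=U^\top(y_k-x^\star),\qquad \xi_{k+1}=U^\top P_k\nu_{k+1}.$$
Work on $\Omega^\star$ with $k$ large, and write $\pi_k=D_k+\eta_{k+1}\ell_{k+1}$. Taylor's theorem and (B.2) give
$$y_{k+1}-y_k=P_k(x_{k+1}-x_k)+O(\eta_{k+1}\ell_{k+1}\pi_k),$$
$$P_k(A(x_k)-v)=\nabla_{\mathcal M}f_v(y_k)+O(D_k),\qquad P_kw_{k+1}=O(\ell_{k+1}\pi_k).$$
Moreover, $U^\top\nabla_{\mathcal M}f_v(y_k)=H\Delta_k+O(\|\Delta_k\|^2)$. Using (B.7) and $\ell_k=O(\sqrt{\log k})$, we obtain
$$\Delta_{k+1}=\Delta_k-\eta_{k+1}(H\Delta_k+\xi_{k+1}+R_k),\qquad R_k=O(\|\Delta_k\|^2+\eta_k\log^2k).\tag{B.8}$$

Let $\rho_k=\sqrt{\eta_k\log k}$, and cut time into unit windows $m_{j+1}=m_j(1)$. By Lemma E.3, the partial sums of $\eta_i\xi_i$ within window $j$ are $O(\rho_{m_j})$. Adding these sums to $\Delta_l$ and unrolling (B.8) gives, for $l$ in the window,
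$$\Delta_l=\prod_{m_j<i\le l}(I-\eta_iH)\,\Delta_{m_j}+O\big(\rho_{m_j}+\max_i\|R_i\|\big),$$
where the maximum is over the window. Since $\Delta_k\to0$, it follows that $\Delta_l=O(\|\Delta_{m_j}\|+\rho_{m_j})$ on the window, and
$$\Delta_{m_{j+1}}=e^{-H}\Delta_{m_j}+r_j,\qquad \|r_j\|\le o(\|\Delta_{m_j}\|)+O(\rho_{m_j}).$$

The matrix $H$ is symmetric and invertible. Solve this recursion forward on its positive eigenspaces and, using boundedness, backward on its negative ones. For some $\lambda\in(0,1)$ and all $j\ge J$,
$$\|\Delta_{m_j}\|\le\lambda^{j-J}\|\Delta_{m_J}\|+\lambda^{-1}\sum_{i\ge J}\lambda^{|i-j|}\|r_i\|.$$
Because $\rho_{m_{j+1}}/\rho_{m_j}\to1$, for large $J$ we have $\rho_{m_i}+b\le\lambda^{-|i-j|/2}(\rho_{m_j}+b)$ for all $i,j\ge J$ and all $b>0$. Hence, for large $J$, the finite number $Y_b=\sup_{j\ge J}\|\Delta_{m_j}\|/(\rho_{m_j}+b)$ satisfies $Y_b\le C+Y_b/2$, with $C$ independent of $b$. Letting $b\downarrow0$ gives
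$$\Delta_k=O(\rho_k),\qquad R_k=O(\eta_k\log^2k),\qquad x_k-x^\star=U\Delta_k+O(\eta_k\log k).\tag{B.9}$$
Together with (B.7), this proves part 2.

### Step 4: Averaging

By (B.8), $H\Delta_k=(\Delta_k-\Delta_{k+1})/\eta_{k+1}-\xi_{k+1}-R_k$. Sum by parts, using (B.9) and $\eta_{k+1}^{-1}-\eta_k^{-1}=O(k^{\alpha-1})$. Almost surely on $\Omega^\star$, uniformly over $1\le a\le b$,
$$\sum_{k=a}^b(x_k-x^\star)=-UH^{-1}\sum_{k=a}^b\xi_{k+1}+\tilde O\Big(b^{\alpha/2}+\sum_{k=a}^bk^{-\alpha}\Big).\tag{B.10}$$

The vectors $\xi_k^\star=U^\top(g(x^\star,z_k)-A(x^\star))$ are i.i.d., with mean zero and covariance $S$. The differences $\chi_k=\xi_k-\xi_k^\star$ are martingale differences, and
$$\mathbb E[\|\chi_{k+1}\|^2\mid\mathcal F_k]\le C\big(\omega(x_k)+\|y_k-x^\star\|^2\big).$$
By (G4), the right side tends to zero on $\Omega^\star$. By Egorov's theorem, outside a subset of $\Omega^\star$ of arbitrarily small probability it is bounded by a deterministic sequence $\gamma_k\downarrow0$. For finite data, (B.9) allows $\gamma_k=\tilde O(k^{-\alpha})$.

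Set $\chi_{k+1}$ to zero whenever its conditional second moment exceeds $\gamma_k$. This truncation is predictable and changes nothing on $\Omega^\star$ outside the exceptional subset. For statements in probability on $\Omega^\star$, we may therefore assume that for all deterministic square-summable weights $c_k$,
$$\mathbb E\Big\|\sum_kc_k\chi_{k+1}\Big\|^2\le\sum_kc_k^2\gamma_k.\tag{B.11}$$
Combining (B.10) and (B.11), on $\Omega^\star$,
$$\sqrt n(\bar x_n-x^\star)=-\frac{UH^{-1}}{\sqrt n}\sum_{k=1}^n\xi_{k+1}^\star+o_P(1).\tag{B.12}$$
For finite data, the remainder is $\tilde O_P(n^{(\alpha-1)/2}+n^{1/2-\alpha})$. The central limit theorem for i.i.d. sums remains valid after conditioning on any fixed event of positive probability [22]. This proves part 3. ∎

## Appendix C. Proofs of Theorem 3.2 and Corollary 3.1

There are finitely many critical points, so it suffices to work on $\Omega^\star$. Up to time $n$ there are $m\asymp n^{1/\beta}$ blocks. The longest has length $l\asymp n/m$, and $\sum_{i\le n}l_i\asymp nl$. Define
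$$Y_i=-UH^{-1}\sum_{k=t_i}^i\xi_{k+1}^\star,\qquad \tilde\Sigma_n=\frac{\sum_iY_iY_i^\top}{\sum_il_i},\qquad \mathcal E_n^2=\frac{\sum_i\|X_i-Y_i\|^2}{\sum_il_i}.$$

The matrix $\tilde\Sigma_n$ has mean $\Sigma(x^\star)$. Different blocks contribute independently to its numerator. Since $\mathbb E\|Y_i\|^4=O(l^2)$, each contribution has second moment $O(l^4)$. Hence $\tilde\Sigma_n-\Sigma(x^\star)=O_P(m^{-1/2})$.

By (B.10), the difference $X_i-Y_i$ has four parts, which contribute to $\mathcal E_n^2$ as follows.

- The term $\tilde O(i^{\alpha/2})$ contributes $\tilde O(n^\alpha/l)$.
- The term $\tilde O(\sum_{k=t_i}^ik^{-\alpha})$ contributes $\tilde O(l/n)$, because $t_i\asymp i$ and $\sum_i i^{-2\alpha}<\infty$.
- The centering $l_i(\bar x_n-x^\star)$ contributes $O_P(l/n)$, by (B.12).
- The sums of $\chi_{k+1}$ contribute $O_P(n^{-1}\sum_{k\le n}\gamma_k)$, by (B.11).

Thus $\mathcal E_n=o_P(1)$. For finite data, $\mathcal E_n^2=\tilde O_P(n^{\alpha-1+1/\beta}+n^{-1/\beta})$, since $1/\beta<\alpha$. The Cauchy–Schwarz inequality gives
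$$\|\hat\Sigma_n-\tilde\Sigma_n\|\le2\mathcal E_n(\operatorname{tr}\tilde\Sigma_n)^{1/2}+\mathcal E_n^2,$$
which proves Theorem 3.2.

Part 1 of the corollary follows from Slutsky's lemma. For part 2, write $\Sigma=\Sigma(x^\star)$ and note that $\|\hat\Sigma_n-\Sigma\|=o_P(\lambda_n)$. Weyl's inequality gives the convergence of $\hat r$. The quadratic forms of $(\hat\Sigma_n+\lambda_nI)^{-1}$ and $(\Sigma+\lambda_nI)^{-1}$ agree up to a factor $1+o_P(1)$. In (B.12), the leading term lies in the range of $\Sigma$ and the remainder is $o_P(\sqrt{\lambda_n})$. The statistic at $x^\star$ therefore converges in law to $\chi^2_{\operatorname{rank}\Sigma}$. ∎

## Appendix D. Proof of Theorem 4.1

Fix a critical point with $\mathbb P(\Omega^\star)>0$. For $q=(u,\phi)\in\mathbb R^d\times\mathbb R$, define $\Psi(q)=\phi-\langle v,u\rangle$.

**Step 1: $H$ is positive definite.** We adapt the classical trap-avoidance argument [23]. Suppose $Ha=-\lambda a$, with $\lambda>0$ and $\|a\|=1$. Solving (B.8) backward gives, on $\Omega^\star$,
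$$\langle a,\Delta_k\rangle=\sum_{j>k}c_{k,j}\langle a,\xi_j+R_{j-1}\rangle,\qquad c_{k,j}=\eta_j\prod_{i=k+1}^j(1+\lambda\eta_i)^{-1}.$$
Here $\sum_jc_{k,j}=1/\lambda$, $c_{k,j}\le\eta_k$, and $\sigma_k^2:=\sum_jc_{k,j}^2\asymp\eta_k$. By (B.9) and (B.11), on $\Omega^\star$,
$$\frac{\langle a,\Delta_k\rangle}{\sigma_k}=Z_k+o_P(1),\qquad Z_k=\frac1{\sigma_k}\sum_{j>k}c_{k,j}\langle a,\xi_j^\star\rangle .$$
The left side is $\mathcal F_k$-measurable, while $Z_k$ is independent of $\mathcal F_k$. By Lindeberg's theorem, $Z_k$ converges in law to $\mathsf N(0,a^\top Sa)$, and $a^\top Sa>0$ by Assumption 4.1. Hence for every $b>0$,
$$\mathbb P(\Omega^\star)\le\limsup_k\sup_t\mathbb P(|Z_k-t|\le b)\le Cb,$$
a contradiction.

**Step 2: $\Psi\ge0$ on $\Gamma_{x^\star}$.** As proposed in [11], we let the noise move the iterate into a region of descent. Lemma B.1 then forces an escape.

Suppose $\Psi(q)<0$ for some $q\in\Gamma_{x^\star}$. By Lemma E.3, choose $s$ such that $\mathbb P(\theta_n^+\le s\eta_n\mid\mathcal F_n)\ge\frac12$ for large $n$. Since $\Gamma_{x^\star}$ is a cone, we may assume $\Psi(q)=-L_0(Ks+3)$. Fix $B>0$, and for $\delta'\in(0,\delta/2)$ consider the event
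$$E_n=\{\|x_n-x^\star\|\le\delta',\ D_n\le B\eta_n\}.$$
Below, $o(1)$ denotes a quantity that is uniformly small when $\delta'$ is small and $n$ is large.

On $E_n$, condition (G2) provides $x'\in\mathcal X$ with $(\hat x'-\hat y_n)/\eta_{n+1}=q+o(1)$. The point projected in (1.2) lies within $\eta_{n+1}$ of $x'$ exactly when $\zeta_{n+1}$ lies in the unit ball centered at
$$(x_n-x')/\eta_{n+1}+v-g'(x_n,z'_{n+1}).$$
Since $\|g'(x,z')\|\le L(z)+\|\zeta\|$, this center lies in a fixed compact set with conditional probability at least $\frac12$. By independence and full support, the event has conditional probability at least some $p_0>0$.

When it occurs, $\|x_{n+1}-x'\|\le2\eta_{n+1}$. Also $f_v(y_{n+1})-f_v(y_n)=o(1)\eta_{n+1}$, because $\nabla_{\mathcal M}f_v(x^\star)=0$. Therefore
$$e_{n+1}\le\big(\Psi(q)+2L_0+o(1)\big)\eta_{n+1}<-L_0Ks\,\eta_{n+1},$$
and in particular $D_{n+1}>Ks\,\eta_{n+1}$. If moreover $\theta_{n+1}^+\le s\eta_{n+1}$, Lemma B.1 forces a later iterate out of $B_\delta(x^\star)$. For a small fixed $\delta'$ and all large $n$, we conclude that
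$$\mathbb P\Big(\sup_{i>n}\|x_i-x_n\|>\delta/2\Big)\ge\frac{p_0}2\,\mathbb P(E_n).$$
The left side tends to zero because $x_n$ converges almost surely. By (B.7), however, $\liminf\mathbb P(E_n)\ge\mathbb P(\Omega^\star)-Ce^{-cB}$, which is positive for large $B$. This is a contradiction.

**Step 3: Growth.** Let $q\in\Gamma_{x^\star}$ satisfy $\Psi(q)=0$. Let $q_h$ minimize the coercive function $\Psi+\|\cdot-q\|^2$ over $(\Gamma-\hat x^\star)/h$. By (G2), these sets converge to $\Gamma_{x^\star}$, on which $q$ is the unique minimizer by Step 2. Hence $q_h\to q$. First-order optimality along the stratum of $q_h$ gives
$$\big(q_h,\ (v,-1)-2(q_h-q)\big)\in\Lambda_{x^\star,h}.$$
Thus $(v,-1)\in V_{x^\star}(q)$, and (G3) yields $q\in\hat T_{x^\star}$. So $\Psi>0$ on $\Gamma_{x^\star}\setminus\hat T_{x^\star}$.

Now let $x\to x^\star$ in $\mathcal X\setminus\mathcal M$, and put $y=P_{\mathcal M}(x)$. The vectors $(\hat x-\hat y)/\|x-y\|$ are bounded. By (G2), their cluster points lie in $\Gamma_{x^\star}$. None lies in $\hat T_{x^\star}$, since its first block is a unit normal to $\mathcal M$. Hence $f_v(x)-f_v(y)\ge c\|x-y\|$ near $x^\star$. Step 1 gives $f_v(y)-f_v(x^\star)\ge c\|y-x^\star\|^2$. Adding the two bounds and decreasing $c$ proves the theorem. ∎

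## Appendix E. Technical lemmas

**Lemma E.1.** For every $y\in\mathcal X$, the cone $\Gamma_y$ has a finite partition into definable $C^1$ manifolds $Z$ such that $V_y(q)\perp T_Z(q)$ for all $q\in Z$.

*Proof.* Consider the closure of $\{(h,q):h>0,\ \hat y+hq\in\Gamma\}$. Its slice at $h=0$ is $\{0\}\times\Gamma_y$. Apply (T2) to the function $(h,q)\mapsto h$ on this closure. Require compatibility with the slice and with the sets $\{h>0,\ \hat y+hq\in X\}$, where $X$ ranges over the strata of $\Gamma$. Let $\{0\}\times Z$ range over the strata in the slice.

Suppose $(q_j,\xi_j)\in\Lambda_{y,h_j}$ converge to $(q,\xi)$, with $h_j\downarrow0$ and $q\in Z$. Along a subsequence, the points $(h_j,q_j)$ lie in a single stratum, which the map $(h,q)\mapsto\hat y+hq$ sends into a single $X$. If $(0,w)$ is tangent to that stratum at $(h_j,q_j)$, then $w\in T_X(\hat y+h_jq_j)$, so $w\perp\xi_j$. By (T2), every vector of $T_Z(q)$ is a limit of such vectors $w$. Hence $\xi\perp T_Z(q)$. ∎

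**Lemma E.2.** For almost every $v$, there are finitely many critical points, and each satisfies (G1)–(G4).

*Proof.* Fix a stratum $\mathcal M$ of dimension $r$. On its normal bundle, a manifold of dimension $d$, define the $C^1$ map $\Phi(y,w)=\nabla_{\mathcal M}f(y)+w$. A point $y$ is critical for $v$ exactly when $v=\Phi(y,w)$ for some $w$. The map $\Phi$ sends null sets to null sets. Therefore, a property of almost every $y\in\mathcal M$ holds at all critical points in $\mathcal M$, for almost every $v$.

*(G1).* By Sard's theorem, almost every $v$ is a regular value of $\Phi$. In local coordinates, regularity says that $H$ is invertible at each critical point in $\mathcal M$. These points form a discrete definable set, which is finite.

*(G2).* Put $\Lambda_{y,0}=\Lambda_y$ and $\varphi(y,h,p)=\operatorname{dist}(p,\Lambda_{y,h})$. This function is definable, bounded by $\|p\|$, and 1-Lipschitz in $p$. For fixed $y$, it is clearly continuous where $h>0$. Its limit as $h\downarrow0$ exists by the monotonicity theorem, and equals $\operatorname{dist}(p,\Lambda_y)$ by the definition of $\Lambda_y$. Thus $\varphi(y,\cdot,\cdot)$ is continuous. By (T3), condition (G2) holds on a definable set $\mathcal M'\subset\mathcal M$ whose complement has dimension less than $r$.

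*(G3).* Fix $y\in\mathcal M'$. The set $\Lambda_y$ is invariant under $(q,\xi)\mapsto(sq,\xi)$ for $s>0$.

It is also invariant under $(q,\xi)\mapsto(q+w,\xi)$ for $w\in\hat T_y$. To see this, let $(q_j,\xi_j)\in\Lambda_{y,h_j}$ tend to $(q,\xi)$, and choose $y_j\in\mathcal M$ with $(\hat y-\hat y_j)/h_j\to w$. Then $(q_j+(\hat y-\hat y_j)/h_j,\xi_j)\in\Lambda_{y_j,h_j}$, and (G2) applies.

Now define
$$Q_y=\{(q,v):\ q\in\Gamma_y\setminus\hat T_y,\ (v,-1)\in V_y(q)\}.$$
The map $(q,v,s)\mapsto(q,s(v,-1))$ is injective on $Q_y\times(0,\infty)$. By Lemma E.1, its image lies in finitely many normal bundles, each of dimension $d+1$. Hence $\dim Q_y\le d$.

Let $B_y$ be the projection of $Q_y$ onto the $v$ coordinate. By the two invariances, the fiber over each $v\in B_y$ contains a set $(0,\infty)q+\hat T_y$ of dimension $r+1$. Thus $\dim B_y\le d-r-1$. The family $(B_y)$ is definable, so
$$\dim\bigcup_{y\in\mathcal M'}B_y\le r+(d-r-1)=d-1 .$$
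For $v$ outside this null set, (G3) holds at every point of $\mathcal M'$.

*(G4).* Fix $z$, and repeat the construction of strata for $(f(\cdot,z),g(\cdot,z))$, compatibly with $\mathcal M$. Almost every $y\in\mathcal M$ lies in a new stratum that is open in $\mathcal M$. At such $y$, the analogues of (B.1) and (B.2) give
$$P_{T_{\mathcal M}(y)}\big(g(x,z)-g(y,z)\big)=O(\|x-y\|)\qquad\text{as }x\to y.$$
This settles the case of finite data.

In general, the set of pairs $(y,z)$ for which the left side does not tend to zero is analytic, hence measurable for the completed product measure. By Fubini's theorem, for almost every $y$ the convergence holds for almost every $z$. Dominated convergence gives (G4). ∎

**Lemma E.3.** Almost surely,
$$\ell_n=O(\sqrt{\log n}),\qquad \max_{i\in I_n}\|W_i-W_n\|=O\big(\sqrt{\eta_n\log n}\big).$$
The second bound also holds for the martingale $\sum_k\eta_kB_k\nu_k$, for any uniformly bounded predictable matrices $B_k$. For each $\epsilon>0$, there are $C,c>0$ such that, for all large $n$ and all $s>0$,
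$$\mathbb P(\theta_n^->s\eta_n)\le Ce^{-cs},\qquad \mathbb P(\theta_n^+>s\eta_n\mid\mathcal F_n)\le Ce^{-cs}.$$

*Proof.* The bound on $\ell_n$ follows from its sub-Gaussian tail. Since $\alpha<1$, we have $\eta_i/\eta_n\to1$ uniformly on $I_n$, and $|I_n|=O(1/\eta_n)$. The increments of $W$, divided by the stepsize, are uniformly conditionally subexponential. For $i\in I_n\setminus\{n\}$, Bernstein's inequality gives
$$\mathbb P\big(\|W_i-W_n\|\ge u\eta_n\mid\mathcal F_{\min(i,n)}\big)\le C\exp\big(-c\min\{u^2/|i-n|,\ u\}\big).$$
The same holds with the matrices $B_k$ inserted. Taking $u=C'\sqrt{\log n/\eta_n}$ with $C'$ large, a union bound and the Borel–Cantelli lemma give the almost sure estimates.

For $s\ge2$, take $u=s-1+\epsilon|\tau_i-\tau_n|/\eta_n$. The right side is then at most $Ce^{-c(s+|i-n|)}$. Summing over $i$ gives the tail bounds. ∎

The last two lemmas are deterministic. A *segment* is any realization $x_k,\dots,x_l$ of (B.3). Its *duration* is $\tau_l-\tau_k$, and its *error* is $\eta_{k+1}+\max_{k\le i\le l}\|W_i-W_k\|$.

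**Lemma E.4.** Let $h_j>0$ and $y_j\in\mathcal X$, and let $\Lambda$ be a definable set containing all cluster points of $\Lambda_{y_j,h_j}$. Put $V(q)=\operatorname{span}\{\xi:(q,\xi)\in\Lambda\}$. Suppose the first projection of $\Lambda$ has a finite partition into $C^1$ manifolds $Z$ with $V(q)\perp T_Z(q)$ for $q\in Z$.

Consider a sequence of segments such that the $j$th one:

- has duration $(T+o(1))h_j$, where $T>0$, and error $o(h_j)$;
- contains an iterate within $O(h_j)$ of $y_j$;
- satisfies $f_v(x_k)-f_v(x_l)\le o(h_j)$.

Then, along a subsequence, the points $(\hat x_i-\hat y_j)/h_j$ converge uniformly in $i$ to a single point $q$, and $(v,-1)\in V(q)$.

*Proof.* Let $q_j(s)$ interpolate linearly the points $(\hat x_i-\hat y_j)/h_j$ at the times $s_i=(\tau_i-\tau_k)/h_j$. Put $G_j(s)=A(x_i)+w_{i+1}$ on $[s_i,s_{i+1})$. Extend both to $[0,T+1]$, keeping $q_j$ constant and setting $G_j=v$.

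By (B.4), both $\dot q_j$ and $G_j$ are bounded in $L^2$. Along a subsequence, $q_j$ converges uniformly to an absolutely continuous curve $q=(u,\phi)$, and $G_j$ converges weakly to some $G$. The mesh and the rescaled noise tend to zero. Hence $q(s)$ lies in the first projection of $\Lambda$, and (B.3) gives $\dot u=-(G-v)$.

Let $\Pi(s)$ be the orthogonal projection onto $V(q(s))^\perp$. Fix $s<T$, and choose $i=i(j)$ with $s\in[s_i,s_{i+1})$. Every cluster point of unit vectors from $N(x_i)$ or $N(x_{i+1})$ belongs to $V(q(s))$. By (B.1) and (B.3),
$$\|\Pi(s)(G_j(s),-1)\|\le\epsilon_j(s)\big(1+\|A(x_i)\|+\|w_{i+1}\|\big),$$
where $0\le\epsilon_j\le1$ and $\epsilon_j\to0$ pointwise. The last factor is bounded in $L^2$, so the left side tends to zero in $L^1[0,T]$. Passing to the weak limit gives $(G(s),-1)\in V(q(s))$ for almost every $s\in[0,T]$.

All but countably many times $s$ with $q(s)\in Z$ are accumulation points of $q^{-1}(Z)$. Thus $\dot q(s)\in T_Z(q(s))$ for almost every such $s$. Orthogonality gives $\dot\phi=\langle G,\dot u\rangle$, and therefore
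$$\lim_j\frac{f_v(x_k)-f_v(x_l)}{h_j}=-\int_0^T\big(\dot\phi-\langle v,\dot u\rangle\big)\,ds=\int_0^T\|G-v\|^2ds .$$
The limit is nonpositive by hypothesis. So $G=v$ almost everywhere, the curve $q$ is constant, and $(v,-1)\in V(q)$. ∎

**Lemma E.5.** Let $x^\star$ be a critical point satisfying (G2) and (G3). There is $c\in(0,1)$, with $P_{\mathcal M}$ of class $C^2$ on $B_c(x^\star)$, such that the following holds. Suppose a segment $x_k,\dots,x_l$ has an endpoint $x_m\in B_c(x^\star)$, duration in $[D_m,2D_m]$, and error at most $cD_m$. Then
$$e_k-e_l\ge cD_m .$$

*Proof.* Otherwise, take a counterexample for each $c=1/j$ with $j$ large. Put $h_j=D_m$ and $y_j=P_{\mathcal M}(x_m)$, so that $0<h_j\to0$ and $y_j\to x^\star$. Along a subsequence, the duration divided by $h_j$ converges.

By (B.4), the segment has diameter $O(h_j)$. Since $\nabla_{\mathcal M}f_v(x^\star)=0$, the function $f_v\circ P_{\mathcal M}$ varies by $o(h_j)$ on it. Hence $f_v(x_k)-f_v(x_l)\le o(h_j)$.

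By (G2) and Lemma E.1, Lemma E.4 applies with $\Lambda=\Lambda_{x^\star}$. It yields a subsequential limit $q$ of $(\hat x_m-\hat y_j)/h_j$ with $(v,-1)\in V_{x^\star}(q)$. The first block of $q$ is a unit normal to $\mathcal M$ at $x^\star$, so $q\notin\hat T_{x^\star}$. This contradicts (G3). ∎
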